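# Tight Hardness of Approximation for Give-and-Take File Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ selfish users who start with arbitrary sets of files and trade under the give-and-take criterion: two users may merge their sets only if each holds a file that the other lacks. The goal is to maximize the number of users who obtain every file. Constant approximation ratios are known when the initial files are sampled at random. We determine the worst-case approximability of the problem, up to an arbitrarily small loss in the exponent and assuming $\mathrm{P}\neq\mathrm{NP}$.

If the rarest file has $\varphi$ holders, a simple algorithm gives every file to at least $\varphi$ users. We show that this guarantee is essentially the best possible. For every $\epsilon\in(0,1)$, it is NP-hard to distinguish instances in which all $m$ users can obtain every file from instances in which at most $m^{\epsilon}$ can. When each file is initially held by at least $pm$ users, for a sufficiently small constant $p$, it is NP-hard to distinguish $m$ from at most $p^{1-\epsilon}m$. The total number of files held by the group is also NP-hard to approximate within $m^{1-\epsilon}$.

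## 1 Introduction

We consider a peer-to-peer network in which all users want the same collection of files. Each user has downloaded part of the collection from an expensive server and hopes to obtain the rest from its peers. To exclude free riders, two users may trade only when each has something new for the other. Both then receive the union of their sets. Under this *give-and-take* criterion the order of exchanges matters, because a user who collects too much too early can no longer pass files on.

Aggarwal, Kuri and Vaze [1] introduced the criterion and studied the *aggregate cardinality*, which is the total number of files held at the end. They describe its maximization as NP-hard, analyze several heuristics, and conjecture that their Greedy-Links algorithm is always close to optimal. Pananjady, Bagaria and Vaze [2] posed the problem of maximizing the number of users who obtain all the files, and sought polynomial-time approximations to it. They obtained constant ratios, with high probability, when users sample their files independently and the number of users is at most polynomial in the number of files. Strategic aspects of such exchanges are studied in [3] and, in a different model, in [4]. We know of no earlier inapproximability result for either objective.

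These works leave open what can be achieved when the initial files are not random. We answer this question. Let there be $m$ users, and let the rarest file have $\varphi$ holders. Our contributions are as follows, where $\epsilon\in(0,1)$ is any constant.

- A polynomial-time algorithm, which we call Merge, gives all the files to at least $\varphi$ users. Its approximation ratio is therefore at most $m/\varphi$.
- It is NP-hard to distinguish instances in which all $m$ users can obtain all the files from instances in which at most $m^\epsilon$ can.
- Suppose that every file is held by at least $pm$ users, where $p$ is a constant that is small enough in terms of $\epsilon$. Merge then serves $pm$ users, and it is NP-hard to distinguish an optimum of $m$ from an optimum of at most $p^{1-\epsilon}m$. Thus file frequencies alone cannot support guarantees like those of [2].
- The aggregate cardinality is NP-hard to approximate within $m^{1-\epsilon}$. Unless $\mathrm P=\mathrm{NP}$, neither Greedy-Links nor any other polynomial-time algorithm is always close to optimal.

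All three hardness results come from one deterministic reduction. A rare file can become $K$ times more common only through about $\log K$ successive doublings, and at each doubling its holder must learn something new. We make almost every doubling depend on a consistency check in a probabilistically checkable proof. The main difficulty is that the model has no network restricting who may meet whom. Every unintended exchange has to be controlled through the file sets alone.

The reduction draws on several earlier ideas. Sequences of sets in which each set adds a new element are known as expanding sequences, and their approximability is studied in [5]. Our consistency tests are a variant of Feige's multi-prover system [6]. The use of a sampler to reach the exponent $1-\epsilon$ follows the hardness proofs for maximum clique [7, 8].

## 2 Preliminaries

### 2.1 Notation

1. $U=\{u_1,\dots,u_m\}$ is the set of users.
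2. $C_i$ is the current set of files of $u_i$, and $C_i^0$ is its initial set.
3. $F=\bigcup_i C_i^0$ is the *universe*, and $n=|F|$.
4. $\varphi$ is the least number of initial holders of a file in $F$.
5. $[k]=\{1,\dots,k\}$, and logarithms are to base 2. The *density* of a subset is its size divided by the size of the ambient set.

### 2.2 Problem Definition

**Definition 1 (Exchange [1]).** Users $u_i$ and $u_j$ may exchange if $C_i\not\subseteq C_j$ and $C_j\not\subseteq C_i$. The exchange replaces both sets by $C_i\cup C_j$.

A *schedule* is a sequence of exchanges. A user is *satisfied* if it holds $F$. The input lists the $m$ initial sets explicitly, and $\mathrm{OPT}$ denotes the largest number of satisfied users over all schedules. The aggregate cardinality of a schedule is the final value of $\sum_i|C_i|$.

Sets only grow. Hence a schedule has at most $mn$ exchanges, and extending it never lowers either objective.

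## 3 The Merge Algorithm and Its Optimality

Number the files $1,\dots,n$. For $h=1,\dots,n-1$, the *Merge* algorithm forms two groups. The first consists of the users who hold all of $[h]$ but not $h+1$. The second consists of those who hold $h+1$ but not all of $[h]$. It forms as many disjoint pairs across the two groups as possible and lets each pair exchange.

**Theorem 3.1.** *Merge satisfies at least $\varphi$ users. It is therefore an $(m/\varphi)$-approximation for both objectives.*

*Proof.* Every pair meets the give-and-take criterion. We show by induction that at least $\varphi$ users hold $[h]$ before round $h$. This is clear for $h=1$. Suppose that $a<\varphi$ users hold $[h+1]$ at the start of round $h$. Then both groups have at least $\varphi-a$ members, so after the round at least $a+2(\varphi-a)\ge\varphi$ users hold $[h+1]$. Finally, the two objectives are at most $m$ and $mn$. ∎

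Our main theorem shows that it is hard to do much better, even when a perfect schedule exists.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there are constants $K_0,c_0$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\psi$ and a power of two $K\ge K_0$, it runs in time polynomial in $|\psi|$ and $K$ and outputs an instance with $m=K\varphi$ and $\varphi\le|\psi|^{c_0}K^\epsilon$ such that:*

1. *if $\psi$ is satisfiable, then $\mathrm{OPT}=m$;*
2. *if $\psi$ is unsatisfiable, then there is a file $x$ that no schedule brings to more than $\varphi K^\epsilon$ users.*

The proof occupies Sections 4 and 5. We first derive its consequences in the different regimes.

### 3.1 Hardness within $m^{1-\epsilon}$

**Corollary 3.3.** *For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}=m$ from $\mathrm{OPT}\le m^\epsilon$. It is also NP-hard to approximate the maximum aggregate cardinality within $m^{1-\epsilon}$.*

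*Proof.* Apply Theorem 3.2 with $\epsilon'=\epsilon/4$. Let $K$ be the least power of two that is at least $K_0$ and $|\psi|^{c_0/\epsilon'}$. Then $\varphi\le K^{2\epsilon'}$. In the unsatisfiable case, $\mathrm{OPT}\le K^{3\epsilon'}\le m^\epsilon$.

For the second claim, replace $x$ by $nK$ files that have the same initial holders as $x$. (The construction names $x$ explicitly.) This does not change which schedules are valid. The maximum aggregate cardinality is at least $mnK$ in the satisfiable case. In the other case it is at most $\varphi K^{\epsilon'}nK+mn\le2mnK^{\epsilon'}$. Since $m\le K^{1+2\epsilon'}$, the ratio of these bounds is at least $m^{1-3\epsilon'}/2$, which exceeds $m^{1-\epsilon}$ for large $m$. ∎

### 3.2 Hardness within $(1/p)^{1-\epsilon}$ when every file has $pm$ holders

**Corollary 3.4.** *For every $\epsilon\in(0,1)$ there is $p_0>0$ such that the following holds for each fixed $p\in(0,p_0)$. Among instances with $\varphi\ge pm$, it is NP-hard to distinguish $\mathrm{OPT}=m$ from $\mathrm{OPT}\le p^{1-\epsilon}m$.*

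*Proof.* Apply Theorem 3.2 with $\epsilon/2$, and let $K$ be the largest power of two not exceeding $1/p$. Then $\varphi\ge pm$. For small $p$ we have $K\ge K_0$ and $\varphi K^{\epsilon/2}\le(2p)^{1-\epsilon/2}m\le p^{1-\epsilon}m$. ∎

## 4 The Reduction

The rare file $x$ will spread through a sequence of *levels*. At each level its holders can double $k$ times by collecting $k$ *marker* files. The markers come from single users called *seeds*, which play the role of symbols in a proof. To serve many holders of $x$, a seed must first copy itself by exchanging with users called *pumps*, and these exchanges commit it to an answer. The $k$ doublings are available only when $k$ seeds have committed to consistent answers.

### 4.1 Three ingredients

The first ingredient bounds the spread of anything that passes from user to user. Fix a schedule. A *club* consists of some *founders*, who are members from the start, and some *recruits*. Each recruit joins in an exchange with an existing member, called its *recruiter*. A *lineage* is a sequence of recruitments, in time order, in which the first recruiter is a founder and every later recruiter took part in the preceding recruitment.

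**Lemma 4.1.** *Suppose that a club has $f$ founders, that at most $X$ recruits are designated special, and that every lineage has at most $H$ other recruits. Then the club has at most $(f+X)2^H$ members.*

*Proof.* Build one binary tree for each founder, with recruitments as internal nodes. The root is the founder's first recruitment. The children of a recruitment are the next recruitments made by its two participants. Where there is no such recruitment, place a leaf. Leaves correspond to members, and paths from a root are lineages.

By induction, a tree with $X'$ special nodes and at most $H$ other internal nodes on each path has at most $(X'+1)2^H$ leaves. Indeed, its two subtrees have at most $(X'+1)2^H$ leaves together if the root is special, and at most $(X'+2)2^{H-1}$ otherwise. Now sum over the $f$ trees. ∎

The second ingredient is a sampler that takes very few samples but rarely fails. It is proved in Section 5.

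**Lemma 4.2.** *Fix integers $d\ge2$ and $c\ge1$, and fix $\eta\in(0,1)$. There are $\mu>0$, a multiple $c'$ of $c$, and $w_0$ such that the following holds. Let $N$ be a perfect square, let $w\ge w_0$ be a multiple of $c'$, and put $W=2^w$ and $j=w/c$. In time polynomial in $N$ and $W$ one can compute maps*
$$\sigma_1,\dots,\sigma_j:[N]\times\{0,1\}^{dw}\to[N]$$
*with two properties:*

*(a) Each $\sigma_t(\cdot,y)$ is a permutation of $[N]$.*

*(b) For any sets $S_1,\dots,S_j\subseteq[N]$ of density at most $\mu$, at most $NW^2$ inputs $g$ satisfy $\sigma_t(g)\in S_t$ for at least $\eta j$ values of $t$.*

We now fix constants that depend only on $\epsilon$:
$$d=\lceil8/\epsilon\rceil,\quad k=20d,\quad B=8d^3,\quad \eta=\frac1{8d^2},\quad P=k(d+3),\quad R=2^{d+P+1}.$$
Let $\mu$ and $c'$ be given by Lemma 4.2 with $c=Bk$, and put $\delta=\mu/(kR)^2$.

The third ingredient is a system of tests. We use the following consequence of the PCP theorem and parallel repetition [9, 10], in the bounded-degree form of [6]. There are an alphabet $\Sigma$ and an integer $\Delta$, depending only on $\delta$, and a polynomial-time map that takes $\psi$ to a bipartite graph of maximum degree at most $\Delta$, with a function $\pi_e:\Sigma\to\Sigma$ on each edge $e\in E$. A labelling of the vertices *satisfies* $e$ if $\pi_e$ sends the label of its left end to the label of its right end. If $\psi$ is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than $\delta|E|$ edges.

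Let $N$ be the least power of $4^d$ that is at least $|E|^k$. Make a list of length $N$ in which the tuples of $E^k$ occur as equally often as possible. Each tuple occurs at most $\min(4^d,2N/|E|^k)$ times. We call the entries *tests* and identify them with $[N]$.

Let $\omega=(e_1,\dots,e_k)$ be a test and let $i\in[k]$; we call $i$ a *slot*. The *question* $q_i(\omega)$ is the tuple of left ends of $e_1,\dots,e_k$, except that its $i$th entry is the right end of $e_i$. For $a\in\Sigma^k$, the corresponding *answer* is
$$\operatorname{ans}_i(\omega,a)=(a_1,\dots,a_{i-1},\pi_{e_i}(a_i),a_{i+1},\dots,a_k).$$

**Lemma 4.3.** *The tests have the following properties.*

*(a) Given $\omega$, the answers in any two different slots determine $a$.*

*(b) If $\psi$ is satisfiable, there are functions $A_1,\dots,A_k$ such that every test $\omega$ has an $a$ with $\operatorname{ans}_i(\omega,a)=A_i(q_i(\omega))$ for all $i$.*

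*(c) Suppose that $\psi$ is unsatisfiable, and that each slot $i$ and question $q$ have a list $\Lambda_i(q)$ of at most $R$ answers. Call $\omega$ matched if some $a$ has $\operatorname{ans}_i(\omega,a)\in\Lambda_i(q_i(\omega))$ for two different slots $i$. Then at most $\mu N$ tests are matched.*

*Proof.* Part (a) is immediate. For (b), apply a satisfying labelling to each entry of the question.

For (c), fix two slots $i<i'$ and a list position for each. This gives two answer functions. Choose a tuple uniformly from $E^k$ and condition on all edges other than $e_i$. The $i$th entry of the answer in slot $i$ now depends only on the right end of $e_i$. The $i$th entry of the answer in slot $i'$ depends only on its left end. These entries define a labelling, which satisfies $e_i$ whenever both answers come from a common $a$. This has probability at most $\delta$. Hence at most $2\binom k2R^2\delta N\le\mu N$ tests are matched. ∎

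### 4.2 The instance

Let $w$ be the largest multiple of $c'$ with $(d+2)w+1\le\log K$. Put
$$W=2^w,\qquad j=\frac{w}{Bk},\qquad r=\log K-dw-1.$$
Several estimates below require $w$ to be large in terms of $\epsilon$, and we choose $K_0$ to ensure this. In particular, $2w\le r\le3w$ and $W\ge\max(B,4^d\Delta^k)$. Constants hidden by $O(\cdot)$ depend only on $\epsilon$.

**Gates.** Let $\mathbb F$ be the field with $N^{1/d}W$ elements, and fix distinct points $\xi_1,\dots,\xi_B\in\mathbb F$. A *gate* is a polynomial over $\mathbb F$ of degree at most $d$. Let $G$ be the set of gates, and put
$$\varphi=N|\mathbb F|,\qquad |G|=\varphi W^d,\qquad m=K\varphi=2^{r+1}|G|.$$
Note that $\varphi\le N^2W\le|\psi|^{c_0}K^\epsilon$ for a suitable $c_0$.

Read the $d$ nonconstant coefficients of a gate $g$ as an element of $[N]\times\{0,1\}^{dw}$. Lemma 4.2 then assigns tests $\sigma_1(g),\dots,\sigma_j(g)$ to it. This reading is a bijection on each hyperplane
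$$H_{b,\tau}=\{g\in G:g(\xi_b)=\tau\}.$$
Hyperplanes with $d+1$ different values of $b$ have at most one gate in common.

**Levels.** A *level* is a triple $\ell=(s,b,t)\in[d]\times[B]\times[j]$. Levels are ordered lexicographically. We call $s$ the *stage* of $\ell$ and $(s,b)$ its *block*.

**Variables.** A *variable* is a tuple $v=(\ell,\tau,i,q)$, where $\ell=(s,b,t)$ is a level, $\tau\in\mathbb F$, $i$ is a slot, and $q$ is a question that occurs in slot $i$. Its gates are
$$G_v=\{g\in H_{b,\tau}:q_i(\sigma_t(g))=q\}.$$
For fixed $\ell$ and $i$, these sets partition $G$. By Lemma 4.2(a),
$$1\le|G_v|\le4^d\Delta^kW^d\le W^{d+1}.$$
Fix a rooted tree for $v$ in which each node has at most $W$ children and the leaves, all at depth $d+1$, are the gates of $G_v$.

**Files.** There are files $x$, $z$ and $y_1,\dots,y_r$. In addition, each level $\ell$ has

- *markers* $(\ell,g,a,i)$ for $g\in G$, $a\in\Sigma^k$ and $i\in[k]$;
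- *tokens* $(\ell,i,h)$ for $i\in[k]$ and $h\in[(d+2)w]$.

**Core users.** Each variable $v=(\ell,\tau,i,q)$, with $\ell=(s,b,t)$, has one seed and many pumps. We call these *core users* of level $\ell$ and *scope* $H_{b,\tau}$. Each of them holds

- all markers and tokens of levels below $\ell$;
- all markers of level $\ell$ outside a set called its *pattern*;
- the markers of later levels of stage $s$ whose gate lies outside its scope.

Its only other files are certain tokens of level $\ell$. The patterns and these tokens are as follows.

The *seed* of $v$ holds all tokens $(\ell,i',h)$ with $i'\ne i$. Its pattern is
$$\{(\ell,g,a,i'):g\in G_v,\ a\in\Sigma^k,\ i'\ne i\}.$$

For each answer $\beta\in\Sigma^k$, each node of the tree of $v$, and each $h\in[w]$, there are $2^{h-1}$ identical *$(v,\beta)$-pumps*. If the node has depth $e$, they hold the tokens $(\ell,i,1),\dots,(\ell,i,ew+h)$. Their pattern is
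$$\{(\ell,g,a,i'):g\text{ is a leaf at or below the node},\ \operatorname{ans}_i(\sigma_t(g),a)=\beta,\ i'\in[k]\}.$$

For each slot, a given marker determines one variable, one answer and $d+2$ nodes. Therefore
$$\text{every marker lies in at most }P=k(d+3)\text{ different patterns.}\tag{1}$$

Say that the seed of $v$ is *attached* to the gates of $G_v$, and that a pump is attached to the leaves at or below its node. At each level, at most $M=k(d+2)|\Sigma|^kW$ core users are attached to a given gate. The number $m_0$ of core users thus satisfies
$$m_0\le dBj\,|G|M=O(wW)|G|\le W^2|G|/2\le m/4.$$

**Other users.** There are three more kinds of users.

- There are $\varphi$ *sources*. Each holds $x$ and all tokens.
- For each $h\in[r]$ there are $2^{h-1}|G|$ *finishers*. Each holds all markers, all tokens and $y_1,\dots,y_h$.
- The remaining users are *helpers*. Each holds only $z$.

The number of helpers is $m/2+|G|-\varphi-m_0\ge m/4$. Every file other than $x$ is held by at least $\varphi$ finishers or helpers. So the rarest file has exactly $\varphi$ holders, as our notation suggests. The whole construction takes time polynomial in $|\psi|$ and $K$.

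### 4.3 All users obtain the universe when $\psi$ is satisfiable

Let $A_1,\dots,A_k$ be the functions of Lemma 4.3(b). The schedule has three phases.

**Phase 1: copying the seeds.** For each variable $v=(\ell,\tau,i,q)$ we use only the pumps with $\beta=A_i(q)$. The seed starts at the root of its tree. One user at a node becomes $W$ users in $w$ rounds: in round $h$, the $2^{h-1}$ current copies exchange with the node's $2^{h-1}$ pumps of index $h$. These exchanges are valid, since the pump offers the next token of slot $i$ and the copy offers tokens of the other slots. One copy then continues at each child of the node.

In the end there are $W$ copies at each leaf $g\in G_v$. For every $a$ with $\operatorname{ans}_i(\sigma_t(g),a)=A_i(q)$, they hold $(\ell,g,a,i)$ and lack $(\ell,g,a,i')$ for all $i'\ne i$. They also lack all markers with gate $g$ at later levels, and all markers of later stages.

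**Phase 2: spreading $x$.** We maintain that at the start of stage $s$ there are $\varphi W^{s-1}$ holders of $x$, none of whom holds a marker of stage $s$ or later. Assign distinct gates to these holders. Each one starts a group.

The group of gate $g$ goes through the levels $\ell=(s,b,t)$ in order. At level $\ell$, put $\omega=\sigma_t(g)$ and take $a$ from Lemma 4.3(b). For $i=1,\dots,k$, every member of the group exchanges with a fresh copy at leaf $g$ of the variable $(\ell,g(\xi_b),i,q_i(\omega))$, and that copy joins the group.

The member offers $x$. The copy offers $(\ell,g,a,i)$, which none of the group's earlier partners held. So the exchanges are valid. The group doubles $Bjk=w$ times and uses at most $W/2$ copies from any leaf. After $d$ stages, exactly $|G|$ users hold $x$.

**Phase 3: finishing.** For $h=1,\dots,r$, pair the holders of $x$ with the finishers of index $h$, who offer $y_h$. After these exchanges, $m/2$ users hold $F\setminus\{z\}$.

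At most $m/4$ core users still lack $x$. Each holds a token and lacks $z$, so it can exchange with a helper of its own. Now all $m/2$ users without $x$ hold $z$. Pairing them with the holders of $x$ satisfies everyone. This proves part 1 of Theorem 3.2.

### 4.4 At most $\varphi K^\epsilon$ users obtain $x$ when $\psi$ is unsatisfiable

Fix any schedule. The *origin* of a user initially consists of that user alone, and an exchange replaces both origins by their union. A user's set is always the union of the initial sets in its origin. At a given moment, a user is *plain* if its origin contains a core user but no source or finisher.

Let $O$ be a nonempty set of core users. Its *level* $\ell$ is the highest level of a member. Its *scope* $\Gamma$ is the intersection of the scopes of its members in the stage of $\ell$. Its *patterns* are those of its members of level $\ell$. The scope is either empty or an affine subspace of dimension at most $d$. By construction, the markers missing from all the initial sets in $O$ are exactly

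- the markers of level $\ell$ that have a gate in $\Gamma$ and lie in all the patterns of $O$;
- the markers of later levels of the same stage that have a gate in $\Gamma$;
- all markers of later stages.

We apply these terms to a plain user through the core users in its origin.

We first show that a seed cannot make many copies without committing to an answer. Let $v$ be a variable of level $\ell$. Call a user *active for $v$* if it is plain, lacks some marker of level $\ell$, and has the seed of $v$ in its origin. Call it *free for $v$* if, in addition, its origin contains no pump of $v$. Let $\Lambda(v)$ be the set of answers $\beta$ such that, at some moment, a user active for $v$ has a $(v,\beta)$-pump in its origin.

**Lemma 4.4.** *At most $R$ users are ever free for $v$, and $|\Lambda(v)|\le R$.*

*Proof.* The users who are ever free for $v$ form a club founded by the seed. Indeed, consider the exchange in which the seed enters the origin of another such user. Since origins only grow, the partner is free before this exchange, and both users are free after it.

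Along a lineage, each recruiter learns a new file. We count the possibilities.

- The file is $z$. This happens at most once.
- The file is a token. It must belong to the level and slot of $v$, because the seed holds all other tokens up to level $\ell$. It cannot come from a pump of $v$. Nor can it come from a pump of another variable with that level and slot, whose pattern is disjoint from the seed's. So it comes from another seed, which supplies all these tokens together. This happens at most once.
- The file is a marker. The level remains $\ell$, so either the scope shrinks or a new pattern appears. The scope stays nonempty and so shrinks at most $d$ times. The patterns keep a common marker, so by (1) at most $P-1$ new ones appear.

Lineages therefore have length at most $d+P+1$, and Lemma 4.1 gives the first claim.

Now let $\beta\in\Lambda(v)$. Consider the first exchange that produces an active user with a $(v,\beta)$-pump in its origin. One participant already had the seed in its origin and was therefore active. By the choice of the exchange, its origin had no $(v,\beta)$-pump. It had no $(v,\beta')$-pump with $\beta'\ne\beta$ either, because the patterns for different answers of $v$ are disjoint. So this participant was free for $v$, and it is never free for $v$ again. By the same disjointness, the exchange accounts for only one answer. Thus $\Lambda(v)$ injects into the set of users who are ever free for $v$. ∎

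Next we bound the number of users who can serve a single gate. Call a user *$(\ell,g)$-open* if it is plain, has level $\ell$, and lacks a marker of level $\ell$ with gate $g$.

**Lemma 4.5.** *At most $2^{d+1}M$ users are ever $(\ell,g)$-open.*

*Proof.* At most $M$ users are open initially, and we take them as founders. Any other user who is ever open starts as a helper or as a core user of a lower level. It becomes open in the exchange in which it first reaches level $\ell$, and its partner in that exchange is already open. So these users form a club.

The recruiter holds all files of levels below $\ell$. The new file it receives is therefore either $z$, or a marker of the same stage whose gate lies inside the recruiter's scope but outside the recruit's. In the second case the recruiter's scope shrinks while still containing $g$. Hence lineages have length at most $d+1$, and Lemma 4.1 applies. ∎

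For each level $\ell$ and each $\tau\in\mathbb F$, let $S_{\ell,\tau}$ be the set of tests matched by the lists $\Lambda_i(q)=\Lambda((\ell,\tau,i,q))$. By Lemmas 4.3(c) and 4.4, its density is at most $\mu$. Call a gate $g$ *bad for the block $(s,b)$* if
$$\sigma_t(g)\in S_{(s,b,t),\,g(\xi_b)}\quad\text{for at least }\eta j\text{ values of }t.$$
Applying Lemma 4.2(b) on each hyperplane $H_{b,\tau}$ shows that a block has at most $|\mathbb F|NW^2=\varphi W^2$ bad gates.

Call a user *special* if it is ever free for some variable, or if it is ever $(\ell,g)$-open with $g$ bad for the block of $\ell$. There are at most $dw\varphi$ variables. By Lemmas 4.4 and 4.5, the number $X$ of special users satisfies
$$X\le R\,dw\varphi+dBj\cdot\varphi W^2\cdot2^{d+1}M=O(wW^3)\varphi\le(W^4-1)\varphi.\tag{2}$$

The holders of $x$ form a club founded by the sources. It remains to bound its lineages.

**Lemma 4.6.** *Every lineage of this club has at most $4w$ recruits who are not special.*

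*Proof.* We consider each recruit as it is just before it receives $x$. It then holds a file that belongs neither to a source's initial set nor to any earlier recruit of the lineage.

Discard the special recruits. Also discard any recruit who is the first in the lineage to hold one of $z,y_1,\dots,y_r$; there are at most $r+1$ of these. Call the remaining recruits *steps*. Since sources hold all tokens, each step holds a marker that all earlier recruits lack.

Each step is plain. It has no source in its origin, as it lacks $x$. If it had a finisher in its origin, it would hold $y_1$. An earlier recruit would then also hold $y_1$, and hence all markers, which is impossible.

Let $O_h$ be the set of core users in the origins of the first $h$ steps. We assign step $h$ to the level of $O_h$. The set of markers missing from $O_h$ strictly decreases with $h$.

Fix a stage. At most $d+2$ of its steps are first in the stage or change the scope of $O_h$. Call the other steps *regular*. At a regular step the scope is nonempty. Such a step is either the first step at its level or removes a missing marker of that level. In both cases it introduces a new pattern of the level. By (1),
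$$\text{each level has at most }P+1\text{ regular steps.}\tag{3}$$

Among the blocks of this stage to which steps are assigned, call the first $d$ *early* and the others *late*. At a step in a late block, $O_h$ contains core users from at least $d+1$ blocks of the stage, so its scope has at most one gate. All regular steps in late blocks therefore have the same scope $\{g\}$.

Consider a level $\ell=(s,b,t)$ in a late block with $J\ge2$ regular steps, and put $\omega=\sigma_t(g)$. The last of these steps holds a marker $(\ell,g,a,i_0)$ that all earlier steps lack. At least one earlier step is itself a plain user of level $\ell$. That user is $(\ell,g)$-open and is not special. Hence $g$ is not bad for the block $(s,b)$.

We claim that
$$\omega\notin S_{\ell,g(\xi_b)}\quad\Longrightarrow\quad J\le5.\tag{4}$$

Suppose that a step before the last regular one has in its origin the seed of a variable $v$ of level $\ell$ and slot $i$. This step is active for $v$ and is not special. Its origin therefore contains a $(v,\beta)$-pump, and $\beta\in\Lambda(v)$. The pattern of that pump contains $(\ell,g,a,i_0)$, so
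$$v=(\ell,g(\xi_b),i,q_i(\omega))\quad\text{and}\quad\beta=\operatorname{ans}_i(\omega,a).$$
Since $\omega$ is not matched, this can happen for at most one slot $i$.

After each of the first $J-1$ regular steps, the missing markers of level $\ell$ form a product $\{\ell\}\times\{g\}\times A\times I$, where $A$ is determined by the pumps and $I$ by the seeds. We have just shown that $I$ is either $[k]$ or $[k]\setminus\{i\}$ for a single $i$. The set $A$ consists of the tuples that give the same answer as $a$ in every slot for which a pump of level $\ell$ is present. By Lemma 4.3(a), it equals $\{a\}$ once two slots are present. So $I$ shrinks at most once and $A$ at most twice. The $J-1$ products are strictly decreasing, which gives $J-1\le4$ and proves (4).

Now count the regular steps of a late block. If $g$ is bad for it, each level has at most one. Otherwise, (3) and (4) allow at most $\eta j(P+1)+5j$ in total. This bound therefore holds in both cases.

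Since $P+1\le2dk$, the number of steps over all $d$ stages is at most
$$
\begin{aligned}
d\Big[(d+2)+dj(P+1)+Bj\big(\eta(P+1)+5\big)\Big]
&\le d(d+2)+w\Big(\frac{2d^3}{B}+2d^2\eta+\frac{5d}{k}\Big)\\
&=d(d+2)+\frac{3w}{4}\ \le\ w-1.
\end{aligned}
$$
Adding the at most $r+1\le3w+1$ discarded recruits who are not special completes the proof. ∎

By Lemma 4.1, inequality (2) and Lemma 4.6, the number of holders of $x$ is at most
$$(\varphi+X)2^{4w}\le\varphi W^8\le\varphi K^{8/d}\le\varphi K^\epsilon.$$
This proves part 2 of Theorem 3.2.

## 5 Construction of the Sampler

It remains to prove Lemma 4.2. Following Zuckerman [8], we condense the input string and use the result to direct an expander walk. We must also allow $N$ to be much larger than $W$, as happens in Corollary 3.4. For this we first move the starting vertex by several permutations, in the spirit of [11].

We use three published results.

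**Somewhere condensers** [8, 12, 13]. For all constants $\rho,\rho'\in(0,1)$ there are a constant $D_0$ and, for all large $L$, a polynomial-time map from $\{0,1\}^L$ to $D_0$ blocks of length $\nu_0=\Theta(L)$ with the following property. If the input has min-entropy at least $\rho L$, then the output is within statistical distance $2^{-\Omega(L)}$ of a mixture of distributions, in each of which some block has min-entropy at least $(1-\rho')\nu_0$.

**Multiplicities** [14, Lemmas 5 and 8, Propositions 6 and 10]. Consider polynomials in $n'$ variables over the field $\mathbb F_D$.

- If $\binom{Q+n'-1}{n'}|Z|<\binom{e+n'}{n'}$, then some nonzero polynomial of degree at most $e$ vanishes to multiplicity $Q$ on $Z$.
- A Hasse derivative of order $i$ lowers multiplicities by at most $i$, and restriction to a curve does not lower them.
- The multiplicities of a nonzero polynomial of degree at most $e$ sum to at most $eD^{n'-1}$ over $\mathbb F_D^{n'}$.

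**Expanders** [15; 16, Theorem 8.2]. For every perfect square $N$ there is an explicit 8-regular undirected multigraph on $[N]$, given by eight permutations, whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<0.9$.

### 5.1 A condenser whose output rate does not depend on its error

Fix $\zeta\in(0,1)$, an integer $D_0$ and a power of two $D\ge4$. A *curve* is a polynomial map $\mathbb F_D\to\mathbb F_D^{n'}$ of degree less than $D_0$. It is *$Z$-rich* if it sends at least $\zeta D$ field elements into $Z$. The next lemma is a weak form of the statistical Kakeya bound of [14, Section 4]. We include its short derivation.

**Lemma 5.1.** *If at least half of the points of $\mathbb F_D^{n'}$ lie on $Z$-rich curves, then $Z$ has density at least $(\zeta/(5D_0))^{n'}$.*

*Proof.* For a positive integer $L$, put $e=LD/4$ and $Q=L+\lceil D_0L/(4\zeta)\rceil$. Suppose that a nonzero polynomial of degree at most $e$ vanishes to multiplicity $Q$ on $Z$. Restrict any of its derivatives of order less than $L$ to a rich curve. The restriction has degree less than $D_0e$ and at least $\zeta D(Q-L)\ge D_0e$ zeros counted with multiplicity, so it is zero.

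The polynomial thus has multiplicity at least $L$ at half of all points. This is impossible, since $LD^{n'}/2>eD^{n'-1}$. Hence $|Z|\ge\binom{e+n'}{n'}/\binom{Q+n'-1}{n'}$. Letting $L\to\infty$ gives $|Z|\ge(D/(4+D_0/\zeta))^{n'}$, which implies the claim. ∎

We now combine the somewhere condenser with the curve merger of Dvir and Wigderson [17]. The analysis uses random translations, as in [18]. It will be important that $\gamma$ does not depend on $\zeta$.

**Lemma 5.2.** *For every integer $d\ge2$ and every $\alpha\in(0,1)$ there is $\gamma>0$ with the following property. For every $\zeta\in(0,1)$, every sufficiently large fixed power of two $D$, and all sufficiently large $w$, one can compute in time polynomial in $2^w$ maps*
$$\kappa_1,\dots,\kappa_D:\{0,1\}^{dw}\to\{0,1\}^{\nu},\qquad 3\mid\nu,\qquad\gamma w\le\nu\le w/\gamma,$$
*such that for every set $Z$ of density at most $2^{-\alpha\nu}$, at most $2^w$ strings $y$ have $\kappa_i(y)\in Z$ for at least $\zeta D$ values of $i$.*

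*Proof.* Take the somewhere condenser with $\rho=1/d$ and $\rho'=\alpha/8$. Shorten its blocks to a length $\nu\ge\nu_0/2$ that is divisible by $3\log D$. The bounds on $\nu$ then hold with $\gamma$ depending only on $d$ and $\alpha$.

If $Y\subseteq\{0,1\}^\nu$ has density at most $2^{-\alpha\nu/2}$, then at most $2^w$ strings have all their shortened blocks in $Y$. Otherwise, a uniformly random such string would have min-entropy at least $w$. The condenser property would then bound the probability that all its blocks lie in $Y$ by $2^{\alpha\nu_0/8-\alpha\nu_0/4}+o(1)<1$.

View the blocks of $y$ as points of $\mathbb F_D^{n'}$, where $n'=\nu/\log D$. Interpolate a curve through them, and let $\kappa_i(y)$ be its value at the $i$th field element. Given $Z$, let $Y$ be the set of points on $Z$-rich curves. Every string counted in the lemma has all its blocks in $Y$. It therefore suffices to show that the density $\theta$ of $Y$ is at most $2^{-\alpha\nu/2}$.

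Assume $\theta>0$. By averaging, some $\lceil1/\theta\rceil$ translates of $Y$ cover at least half of the space. Apply Lemma 5.1 to the union of the same translates of $Z$. For large $D$ this gives
$$\frac2\theta\,2^{-\alpha\nu}\ge\Big(\frac{\zeta}{5D_0}\Big)^{\nu/\log D}\ge2^{-\alpha\nu/4}.$$
So $\theta\le2^{1-3\alpha\nu/4}\le2^{-\alpha\nu/2}$ for large $w$. ∎

### 5.2 Proof of Lemma 4.2

**Parameters.** Put $\alpha=\eta/300$ and take $\gamma$ from Lemma 5.2. Put $T=\lceil20d/\gamma\rceil$ and $\zeta=\eta/(2T+2)$. Apply Lemma 5.2 with some $D\ge2000/(\gamma\eta)$, and set
$$c'=cD^{T+1},\qquad j'=w/c',\qquad h=\lfloor\nu/(3j')\rfloor,\qquad\mu=0.9^{c'/\gamma}.$$
Then $j'\le\eta\nu/2000$, $hj'\ge\nu/6$ and $\mu\le0.9^h$.

**The maps.** A string $u\in\{0,1\}^\nu$ describes $\nu/3$ moves in the expander on $[N]$. Write $v\cdot u$ for the vertex that these moves reach from $v$.

Divide $[j]$ into $D^{T+1}$ groups of size $j'$, indexed by tuples $(i_0,\dots,i_T)\in[D]^{T+1}$. On input $(v,y)$, the samples of such a group are defined as follows. Put
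$$v_T=v,\qquad v_{e-1}=v_e\cdot\kappa_{i_e}(y)\quad(e=T,\dots,1).$$
Then walk from $v_0$ along $\kappa_{i_0}(y)$, and record the vertices reached after $h,2h,\dots,j'h$ moves. For fixed $y$, each sample is obtained from $v$ by a composition of permutations. This proves (a).

**Few starting vertices are dangerous.** Fix $S_1,\dots,S_j$, and say that sample $t$ *hits* if it lies in $S_t$. Let $Z_0(v)$ be the set of strings $u$ for which the vertices recorded on the walk from $v$ along $u$ give at least $\eta j'/2$ hits in the sets of some group. Define recursively
$$V_e=\{v:Z_e(v)\text{ has density greater than }2^{-\alpha\nu}\},\qquad Z_{e+1}(v)=\{u:v\cdot u\in V_e\}.$$
Let $\theta_e$ be the density of $V_e$.

Let $A$ be the normalized adjacency matrix. If $\Pi$ and $\Pi'$ are coordinate projections onto sets of density at most $\mu$, then $\|\Pi A^i\Pi'\|\le\mu+0.9^h$ for every $i\ge h$. Consequently, for uniformly random $v$ and $u$, any $a$ specified samples of a group all hit with probability at most $(2\cdot0.9^h)^a$. A union bound gives, for large $w$,
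$$\Pr[u\in Z_0(v)]\le D^{T+1}4^{j'}0.9^{\eta hj'/2}\le D^{T+1}2^{\eta\nu/1000-\eta\nu/84}\le2^{-3\alpha\nu}.$$
By Markov's inequality, $\theta_0\le2^{-2\alpha\nu}$.

For uniformly random $v$, the density of $Z_{e+1}(v)$ has mean $\theta_e$ and variance at most $0.9^{2\nu/3}\theta_e\le2^{-\nu/10}\theta_e$. By induction $\theta_e\le2^{-\alpha\nu}/2$, and Chebyshev's inequality gives
$$\theta_{e+1}\le4\cdot2^{2\alpha\nu-\nu/10}\theta_e\le2^{-\nu/20}\theta_e.$$
It follows that $\theta_T\le W^{-d}$.

**Counting the inputs that fail.** Call a pair $(v,y)$ *unlucky at $e$* if $v\notin V_e$ and $\kappa_i(y)\in Z_e(v)$ for at least $\zeta D$ values of $i$. By Lemma 5.2, at most $NW$ pairs are unlucky at $e$.

Exclude an input $(v,y)$ if $v\in V_T$, or if $(v_e,y)$ is unlucky at $e$ for some $e\in\{0,\dots,T\}$ and some choice of $i_{e+1},\dots,i_T$. For each such choice, the map $(v,y)\mapsto(v_e,y)$ is a bijection. So the number of excluded inputs is at most
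$$N+(T+1)D^TNW\le NW^2.$$

Take any other input, and choose $i_T,\dots,i_0$ uniformly at random in this order. We start with $v_T\notin V_T$. Whenever $v_e\notin V_e$, the probability that $\kappa_{i_e}(y)\in Z_e(v_e)$ is less than $\zeta$. If this event does not occur and $e\ge1$, then $v_{e-1}\notin V_{e-1}$.

Hence the fraction of groups with at least $\eta j'/2$ hits is less than $(T+1)\zeta=\eta/2$, and the total number of hits is less than $\eta j$. None of the lower bounds required of $w$ involved $N$. This proves (b). ∎

## 6 Conclusions and Future Work

We showed that the rarest file governs what efficient scheduling can guarantee under the give-and-take criterion. Its $\varphi$ holders can always be turned into $\varphi$ satisfied users. Unless $\mathrm P=\mathrm{NP}$, the resulting ratio $m/\varphi$ cannot be improved to $(m/\varphi)^{1-\epsilon}$, even on instances in which everyone can be satisfied. This holds when $m/\varphi$ is a large constant, and also when it is nearly as large as $m$.

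Our instances use many files, and their users start with very different numbers of them. It would be interesting to know whether a constant ratio is possible when all users download equally many files, or when $n=O(\log m)$. Another direction is to find efficiently checkable conditions on the initial sets, weaker than independent sampling, under which most users can be satisfied.
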